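\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\xb{{\mathbf x}}
\def\yb{{\mathbf y}}
\def\zb{{\mathbf z}}
\def\ub{{\mathbf u}}
\def\eb{{\mathbf e}}
\def\zerob{{\mathbf 0}}
\def\Real{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Ocal{\mathcal{O}}
\def\Bcal{\mathcal{B}}
\def\Xcal{\mathcal{X}}
\def\defin{\triangleq}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Adaptive Algorithms for Online Convex Optimization\\ with Optimal Per-round Constraint Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that long-term constraints in online convex optimization can be controlled in every round, without extra assumptions or feedback. For $\beta\in(0,1)$, Jenatton, Huang and Archambeau obtained regret $\Ocal(T^{\max\{\beta,1-\beta\}})$ and total violation $\Ocal(T^{1-\beta/2})$. Our algorithm has the same regret rate, violation $\Ocal(t^{-\beta/2})$ in each round $t$, and total violation $\Ocal(\sqrt{T\log T})$. More generally, any $k$ rounds from round $s$ onwards contribute a violation of $\Ocal(\sqrt{k\log(1+k/s^\beta)})$. For $\beta\geq 1/2$, a lower bound for randomized learners shows that this is the best dimension-free rate, from $k=1$ up to $k$ of order $T$. For strongly convex losses, we obtain logarithmic regret and the optimal per-round violation $\Ocal(t^{-1/2})$. The algorithm queries the constraint once per round, at the point played. It needs neither smoothness, nor a strictly feasible point, nor the horizon, and its violation decays faster when the constraint satisfies an unknown error bound.
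\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks a vector $\xb_t$ in each round $t$ and then pays $f_t(\xb_t)$, where the convex loss $f_t$ is chosen by an adversary. Performance is measured against the best point of a convex set $\Xcal$:
\[
Regret_T\defin\sum_{t=1}^T f_t(\xb_t)-\min_{\ub\in\Xcal}\sum_{t=1}^T f_t(\ub).
\]
Projected gradient descent has regret $\Ocal(\sqrt T)$ \cite{Zinkevich}, and $\Ocal(\log T)$ for strongly convex losses \cite{Hazan}.

When $\Xcal$ is described by a convex inequality $g(\xb)\leq0$, projecting onto it can cost far more than evaluating $g$. Mahdavi, Jin and Yang \cite{Mahdavi} proposed to use only the value and a subgradient of $g$ at $\xb_t$, and in exchange to control only the long-term violation $\sum_t g(\xb_t)$. They obtained regret $\Ocal(\sqrt T)$ and violation $\Ocal(T^{3/4})$. Our starting point is Theorem~1 of Jenatton, Huang and Archambeau \cite{Jenatton}. It gives regret $\Ocal(T^{\max\{\beta,1-\beta\}})$ and violation $\Ocal(T^{1-\beta/2})$ for any $\beta\in(0,1)$, without knowledge of $T$.

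The bounds on the total violation have since been improved. Yuan and Lamperski \cite{Yuan} proved the same rates for $\sum_t[g(\xb_t)]_+$, where $[a]_+\defin\max\{a,0\}$. For strongly convex losses they obtained regret $\Ocal(\log T)$ and violation $\Ocal(\sqrt{T\log T})$. Sinha and Vaze \cite{Sinha} reached regret $\Ocal(\sqrt T)$ and violation $\Ocal(\sqrt T\log T)$ for convex losses, even with time-varying constraints; see \cite{YuLee} for a horizon-free version. Smaller totals are possible for methods that solve an optimization problem involving the constraints in each round \cite{Yi,Guo,Sarkar}, which is a stronger form of access than the one studied here.

A bound on the total still allows a violation of constant size in an arbitrarily late round. To our knowledge, the existing per-round guarantees all require more of $g$. With smooth constraints and a nearly feasible start, \cite{Yuan} prove $g(\xb_t)\leq\Ocal(T^{-1/6})$. Kolev, Martius and Muehlebach \cite{Kolev} obtain $\Ocal(t^{-1/2})$ for smooth constraints by projecting onto a polyhedron in each round. Hutchinson and Alizadeh \cite{Hutchinson} allow nonsmooth $g$, but assume that a strictly feasible point exists. They obtain $\Ocal(T^{-1/2})$ after a transient, and even exact feasibility, with constants that diverge as the margin vanishes. This leaves open what can be guaranteed in each round under the assumptions of \cite{Jenatton} alone.

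\medskip\noindent
\textbf{Contributions:} We determine the optimal dimension-free trade-off between regret and per-round violation. Our algorithm has the assumptions, the feedback, the per-round cost and the regret rate of \cite{Jenatton}, and it satisfies $g(\xb_t)\leq\Ocal(t^{-\beta/2})$ for all $t$. At regret $\Ocal(\sqrt T)$ this is $\Ocal(t^{-1/4})$. The same run has total violation $\Ocal(\sqrt{T\log T})$, which is below the bounds of \cite{Sinha,YuLee} specialized to a fixed constraint. Both facts follow from one inequality that holds for every set of rounds (Theorem~\ref{thm:main}) and is tight at every scale (Theorem~\ref{thm:lower}). For strongly convex losses, the regret is logarithmic and the violation is $\Ocal(t^{-1/2})$ per round, hence $\Ocal(\sqrt T)$ in total. Finally, the algorithm adapts to the growth of $g$ away from $\Xcal$ (Theorem~\ref{thm:adapt}). For linear constraints, for example, the per-round rate becomes $\Ocal(t^{-\beta})$.

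\section{Online Convex Optimization with Per-round Guarantees}

\subsection{Preliminaries}

Let $\Bcal$ be the Euclidean ball of radius $R$ around the origin of $\Real^d$. Let $g:\Real^d\to\Real$ be convex, and suppose that
\[
\Xcal\defin\{\xb\in\Bcal: g(\xb)\leq0\}
\]
is nonempty. Several constraints $g_1,\dots,g_m$ are handled through $g=\max_jg_j$. We write $\Pi_{\mathcal C}$ for the Euclidean projection onto $\mathcal C$, and $\nabla$ for a subgradient. All subgradients of $g$ and $f_t$ at points of $\Bcal$ are assumed to have norm at most $G$. The losses satisfy
\begin{equation}\label{eq:sc}
f_t(\xb)-f_t(\ub)\leq\nabla f_t(\xb)^\top(\xb-\ub)-\frac\sigma2\|\xb-\ub\|^2\qquad(\xb,\ub\in\Bcal),
\end{equation}
with $\sigma=0$ in the convex case and $\sigma>0$ in the strongly convex case. This covers the setting of \cite{Jenatton}.

Replacing $f_t$ and $g$ by $f_t(R\,\cdot)/(RG)$ and $g(R\,\cdot)/(RG)$ reduces the problem to $R=G=1$, with modulus $\sigma R/G$. This modulus is at most $1$, as one sees by adding the two instances of \eqref{eq:sc} for a pair of antipodal points. \emph{We take $R=G=1$ everywhere except in Section~\ref{sec:results}.}

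\subsection{Problem Statement}

In round $t$ the learner plays $\xb_t\in\Bcal$ and observes $\nabla f_t(\xb_t)$, $g(\xb_t)$ and $\nabla g(\xb_t)$. It has no other access to $g$ and does not know $T$. The aim is to keep the regret small while bounding
\[
v_t\defin[g(\xb_t)]_+
\]
in every round, and $\sum_{t\in S}v_t$ on every set $S$ of rounds.

\section{An Adaptive Online Algorithm based on Violation-dependent Averaging}

A suitable subgradient step on $g$ brings a point closer to $\Xcal$, but it can increase the value of $g$. We therefore apply such steps to an auxiliary point $\yb_t$, which need not be played. The played point $\xb_t$ follows $\yb_t$, with an averaging weight that is small when the two are far apart or when the last violation was large.

The input is a schedule $\{h_t\}$ with $h_1=1$ and $0\leq h_{t+1}-h_t\leq1$.
\begin{itemize}
\item Set $\xb_0=\yb_1=\zerob$, $A_1=1$ and $v_0=[g(\zerob)]_+$.
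\item For $t=1,2,\dots$, put $\delta_t=1/A_t$, $\eta_t=\delta_t/144$ and $r_t=\|\yb_t-\xb_{t-1}\|$. Compute
\[
\rho_t=\sqrt{\delta_t^2+r_t^2+v_{t-1}^4/\delta_t^2},\qquad \alpha_t=\delta_t/\rho_t,
\]
play $\xb_t=(1-\alpha_t)\xb_{t-1}+\alpha_t\yb_t$, and update
\begin{align*}
b_t&=\big[g(\xb_t)+\nabla g(\xb_t)^\top(\yb_t-\xb_t)\big]_+,\\
\yb_{t+1}&=\Pi_\Bcal\big(\yb_t-b_t\nabla g(\xb_t)-\eta_t\nabla f_t(\xb_t)\big),\\
A_{t+1}&=A_t\Big(1+\frac{v_t^2}{3200}\Big)+\frac{h_{t+1}-h_t}{400}.
\end{align*}
\end{itemize}
Since $\xb_1=\zerob$ whatever $\alpha_1$ is, the value $v_0=v_1$ requires no additional query. Each round takes $\Ocal(d)$ arithmetic operations and memory.

Several ingredients are borrowed. The step $b_t$ is a Polyak step \cite{Polyak} on the linearized constraint, as in \cite{Hutchinson}. Querying at a running average of an auxiliary sequence is the last-iterate device of Nesterov and Shikhman \cite{Nesterov} and Cutkosky \cite{Cutkosky}; it is combined with Polyak steps for a fixed objective in \cite{Gower}. The multiplicative growth of $A_t$ plays the role of the exponential weight on the constraint in \cite{Sinha}.

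The new ingredient is the weight $\alpha_t$. Averaging makes $\xb_t$ lag behind $\yb_t$, and adversarial losses can charge for this lag in every round. With our choice of $\alpha_t$, the quantity $\rho_t^2$ is a potential that controls both the lag and the current violation, and its increases are paid for by the progress of the Polyak steps.

\subsection{Main Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $\beta\in(0,1)$ and choose $h_t$ as in Table~\ref{tab}. For every sequence of losses and every $T\geq1$,
\[
Regret_T\leq
\begin{cases}
RG\Big(2T^\beta+\dfrac{3600}{1-\beta}\,T^{1-\beta}\Big)&\text{if }\sigma=0,\\[2ex]
7200\,\dfrac{G^2}{\sigma}\,(1+\log T)&\text{if }\sigma>0.
\end{cases}
\]
In both cases, every round $t\geq1$ satisfies
\begin{equation}\label{eq:point}
g(\xb_t)\leq\frac{60RG}{\sqrt{h_t}}.
\end{equation}
More generally, every nonempty finite set $S$ of rounds satisfies
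\begin{equation}\label{eq:set}
\sum_{t\in S}[g(\xb_t)]_+^2\leq(60RG)^2\log\Big(1+\frac{|S|}{h_{\min S}}\Big).
\end{equation}
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
&Convex ($\sigma=0$)&Strongly convex ($\sigma>0$)\\\hline\hline
$h_t$&$t^\beta$&$1+\frac{\sigma R}{2G}(t-1)$\\\hline
$Regret_T$&$\Ocal(T^{\max\{\beta,1-\beta\}})$&$\Ocal(\log T)$\\
$[g(\xb_t)]_+$&$\Ocal(t^{-\beta/2})$&$\Ocal(t^{-1/2})$\\
$\sum_{t\leq T}[g(\xb_t)]_+$&$\Ocal(\sqrt{T\log T})$&$\Ocal(\sqrt T)$
\end{tabular}
\caption{The two schedules and the resulting rates.}\label{tab}
\end{table}

The bounds are deterministic, so they hold against adaptive adversaries, and $S$ may be chosen after the run. Summing \eqref{eq:point} already recovers the rate $\Ocal(T^{1-\beta/2})$ of \cite{Jenatton}. By the Cauchy--Schwarz inequality, \eqref{eq:set} gives the sharper bound
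\begin{equation}\label{eq:l1}
\sum_{t\in S}[g(\xb_t)]_+\leq60RG\sqrt{|S|\log\big(1+|S|/h_{\min S}\big)}.
\end{equation}

The next theorem shows that the form of \eqref{eq:l1} cannot be improved. An \emph{instance} consists of a constraint $g$, a choice of subgradient at each point, and a fixed sequence of losses. The learner may be randomized, may know $T$, and may see the whole of $f_t$ after round $t$.

\begin{theorem}\label{thm:lower}
Let $k,\Lambda\geq1$, $T\geq16\max\{k,\Lambda\}$ and $d\geq130T$ be integers. Suppose that a learner satisfies $\E[Regret_T]\leq\Lambda RG$ on every instance in dimension $d$ with affine losses. Then there are such an instance, with $g\geq0$ and $g(\zerob)=0$, and a set $S\subset(T/2,T]$ of $k$ consecutive rounds for which
\[
\E\sum_{t\in S}g(\xb_t)\geq\frac{RG}{270}\sqrt{k\log(1+k/\Lambda)}.
\]
\end{theorem}

Fix $\beta\in[1/2,1)$ and take $\Lambda$ of order $T^\beta$. The case $k=1$ says that regret $\Ocal(T^\beta)$ forces a violation of order $T^{-\beta/2}$ in some round of $(T/2,T]$, even when a feasible point is known. Thus \eqref{eq:point} is optimal. Larger values of $k$ match \eqref{eq:l1} at all intermediate scales, and $k=\lfloor T/16\rfloor$ gives a total violation of order $\sqrt{T\log T}$. Since $g\geq0$, this also applies to the signed sum studied in \cite{Jenatton}. The proof is in Section~\ref{sec:lower}, where we also show that the violation rates in the last column of Table~\ref{tab} are optimal.

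\subsection{Analysis and Proofs}

By construction, $\xb_t,\yb_t\in\Bcal$, the sequence $A_t$ is non-decreasing, and
\begin{equation}\label{eq:basic}
\delta_t\leq\min\{1,400/h_t\},\qquad \max\{\delta_t,\ r_t,\ v_{t-1}^2/\delta_t\}\leq\rho_t.
\end{equation}
In the proofs of Lemmas~\ref{lem:x}--\ref{lem:key}, we omit the index $t$ from $\alpha_t,b_t,\delta_t,\eta_t$ and $\rho_t$. We also write
\[
\ell(\xb)\defin g(\xb_t)+\nabla g(\xb_t)^\top(\xb-\xb_t),
\]
so that $\ell\leq g$ and $b=[\ell(\yb_t)]_+$. The first lemma describes the effect of averaging on the violation.

\begin{lemma}[Violation of the played point]\label{lem:x}
For all $t\geq1$,
\begin{gather}
v_t\leq(1-\alpha_t)v_{t-1}+\alpha_tb_t,\qquad v_t^2\leq2v_{t-1}^2+2\delta_t^2\leq3\delta_t\rho_t,\label{eq:v}\\
\frac{v_t^4}{\delta_t^2}\leq(1-\alpha_t)\frac{v_{t-1}^4}{\delta_t^2}+4b_t^2.\label{eq:v4}
\end{gather}
\end{lemma}

\begin{proof}
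As $\ell$ is affine,
\[
g(\xb_t)=\ell(\xb_t)=(1-\alpha)\ell(\xb_{t-1})+\alpha\ell(\yb_t)\leq(1-\alpha)v_{t-1}+\alpha b.
\]
The right-hand side is non-negative, which gives the first claim. Next, $\|\xb_t-\xb_{t-1}\|=\alpha r_t\leq\delta$, so $v_t\leq v_{t-1}+\delta$. Hence
\[
v_t^2\leq2v_{t-1}^2+2\delta^2\leq2\sqrt2\,\sqrt{v_{t-1}^4+\delta^4}\leq3\delta\rho.
\]
The first claim and convexity of the square give $v_t^2-v_{t-1}^2\leq\alpha b^2-\alpha v_{t-1}^2$. We multiply by $v_t^2+v_{t-1}^2$, which lies between $v_{t-1}^2$ and $4\delta\rho$, and obtain
\[
v_t^4-v_{t-1}^4\leq4\delta\rho\,\alpha b^2-\alpha v_{t-1}^4=4\delta^2b^2-\alpha v_{t-1}^4.\qedhere
\]
\end{proof}

The second lemma compares $\yb_{t+1}$ with a feasible point and with the played point.

\begin{lemma}[Progress and lag of the auxiliary point]\label{lem:y}
For all $t\geq1$ and $\ub\in\Xcal$,
\begin{align}
\|\yb_{t+1}-\ub\|^2&\leq\|\yb_t-\ub\|^2-b_t^2-2\eta_t\nabla f_t(\xb_t)^\top(\xb_t-\ub)+4\eta_t\rho_t,\label{eq:progress}\\
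r_{t+1}^2&\leq(1-\alpha_t)r_t^2+3b_t^2+\tfrac14\delta_t\rho_t+4\eta_t\rho_t.\label{eq:lag}
\end{align}
\end{lemma}

\begin{proof}
Let $\zb=\yb_t-b\nabla g(\xb_t)$. For any $\ub\in\Bcal$ we have $b\nabla g(\xb_t)^\top(\yb_t-\ub)=b^2-b\,\ell(\ub)$, and so
\begin{equation}\label{eq:polyak}
\|\zb-\ub\|^2\leq\|\yb_t-\ub\|^2-b^2+2b\,g(\ub).
\end{equation}
Take $\ub=\xb_t$ and recall that $\|\yb_t-\xb_t\|=(1-\alpha)r_t$. This yields
\begin{equation}\label{eq:zx}
\|\zb-\xb_t\|^2\leq(1-\alpha)r_t^2-b^2+2bv_t.
\end{equation}
By \eqref{eq:v} and $2v_{t-1}^2\leq v_{t-1}^4/\delta^2+\delta^2$, the right-hand side is at most $r_t^2+v_t^2\leq3\rho^2$. Since $\eta\leq\rho/144$, it follows that $2\eta\|\zb-\xb_t\|+\eta^2\leq4\eta\rho$. The projection is non-expansive, so for any $\ub\in\Bcal$,
\begin{align}
\|\yb_{t+1}-\ub\|^2&\leq\|\zb-\ub\|^2-2\eta\nabla f_t(\xb_t)^\top(\zb-\ub)+\eta^2\nonumber\\
&\leq\|\zb-\ub\|^2-2\eta\nabla f_t(\xb_t)^\top(\xb_t-\ub)+4\eta\rho.\label{eq:step}
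\end{align}
For $\ub\in\Xcal$, combining \eqref{eq:step} with \eqref{eq:polyak} gives \eqref{eq:progress}. For $\ub=\xb_t$, we combine \eqref{eq:step} with \eqref{eq:zx}. Since $v_t\leq\max\{v_{t-1},b\}$, we have $2bv_t\leq4b^2+v_{t-1}^2/4\leq4b^2+\delta\rho/4$, and \eqref{eq:lag} follows.
\end{proof}

The term $-b_t^2$ in \eqref{eq:progress} can absorb the terms in $b_t^2$ of \eqref{eq:v4} and \eqref{eq:lag}. This leads to the potential
\[
V_t(\ub)\defin8\|\yb_t-\ub\|^2+\rho_t^2
\]
and to the central lemma of the paper.

\begin{lemma}[One-step inequality]\label{lem:key}
For all $t\geq1$ and $\ub\in\Xcal$, we have $V_t(\ub)\leq64$ and
\begin{equation}\label{eq:key}
V_{t+1}(\ub)\leq V_t(\ub)-\frac{\delta_t}{9}\nabla f_t(\xb_t)^\top(\xb_t-\ub)-\frac{\delta_t\rho_t}{4}+\delta_t^2.
\end{equation}
Moreover, $V_1(\ub)\leq10$, $v_t^2\leq8\delta_t$ and $A_{t+1}\leq(1+\delta_t/200)A_t$.
\end{lemma}

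\begin{proof}
Fix $\ub\in\Xcal$ and write $V_t=V_t(\ub)$. Since $v_0\leq\|\ub\|\leq1$, we have $V_1\leq10$. Assume that $V_t\leq64$, and let $U$ be the right-hand side of \eqref{eq:key}. As $\|\xb_t-\ub\|\leq2$ and $\delta\leq1$,
\[
U\leq V_t+\delta\big(\tfrac{11}9-\tfrac\rho4\big).
\]
If $\rho\geq5$, then $U\leq V_t$. Otherwise $U\leq32+25+\frac{11}9$. In both cases $U\leq64$.

We first keep $\delta$ fixed and consider $\tilde\rho^2\defin\delta^2+r_{t+1}^2+v_t^4/\delta^2$. Note that
\[
\alpha\big(r_t^2+v_{t-1}^4/\delta^2\big)=\alpha(\rho^2-\delta^2)\geq\delta\rho-\delta^2.
\]
Adding \eqref{eq:v4} and \eqref{eq:lag} therefore gives
\[
\tilde\rho^2\leq\rho^2+7b^2-\tfrac34\delta\rho+\delta^2+4\eta\rho.
\]
We add eight times \eqref{eq:progress} and use $16\eta=\delta/9$ and $36\eta=\delta/4$, to get
\begin{equation}\label{eq:frozen}
8\|\yb_{t+1}-\ub\|^2+\tilde\rho^2\leq U-\tfrac14\delta\rho.
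\end{equation}
In particular $\tilde\rho\leq8$, and thus $v_t^2\leq8\delta$. It follows that
\[
\frac{A_{t+1}}{A_t}\leq1+\frac{8\delta}{3200}+\frac{\delta}{400}=1+\frac\delta{200},
\qquad\text{so}\qquad
\frac{A_{t+1}^2}{A_t^2}-1\leq\frac\delta{96}.
\]
It remains to replace $\delta$ by $\delta_{t+1}\leq\delta$. We know that $v_t^2/\delta\leq8$, and \eqref{eq:v} gives $v_t^2/\delta\leq3\rho$. Hence
\[
\rho_{t+1}^2-\tilde\rho^2\leq\Big(\frac{A_{t+1}^2}{A_t^2}-1\Big)\frac{v_t^4}{\delta^2}\leq\frac\delta{96}\cdot24\rho=\tfrac14\delta\rho.
\]
With \eqref{eq:frozen}, this shows $V_{t+1}\leq U\leq64$ and closes the induction.
\end{proof}

\begin{lemma}[Cumulative regret bound]\label{lem:regret}
For all $T\geq1$ and $\ub\in\Xcal$,
\[
\sum_{t=1}^T\nabla f_t(\xb_t)^\top(\xb_t-\ub)\leq\frac9{400}\sum_{t=2}^T(h_t-h_{t-1})V_t(\ub)-1.7\sum_{t=1}^T\rho_t+3600\sum_{t=1}^T\frac1{h_t}.
\]
\end{lemma}

\begin{proof}
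Multiply \eqref{eq:key} by $9A_t$ and sum by parts. The left-hand side of the claim is then at most
\[
9V_1(\ub)+9\sum_{t=2}^T(A_t-A_{t-1})V_t(\ub)-\frac94\sum_{t=1}^T\rho_t+9\sum_{t=1}^T\delta_t.
\]
By \eqref{eq:v}, $A_t-A_{t-1}\leq3\rho_{t-1}/3200+(h_t-h_{t-1})/400$. As $V_t(\ub)\leq64$, the first part contributes at most $0.54\sum_{t\leq T}\rho_t$. Finally, $9V_1(\ub)+9\delta_1\leq99\leq3600/h_1$, and $9\delta_t\leq3600/h_t$ for $t\geq2$ by \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both schedules start at $1$ and have increments in $[0,1]$. In the convex case, the regret bound follows from \eqref{eq:sc} and Lemma~\ref{lem:regret}, using $V_t(\ub)\leq64$ and $\sum_{t\leq T}t^{-\beta}\leq T^{1-\beta}/(1-\beta)$.

In the strongly convex case, $h_t-h_{t-1}=\sigma/2$ and $h_t\geq\sigma t/2$, where $\sigma\leq1$. Since $\|\yb_t-\xb_t\|\leq\rho_t\leq8$,
\[
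V_t(\ub)\leq16\|\xb_t-\ub\|^2+17\rho_t^2\leq16\|\xb_t-\ub\|^2+136\rho_t.
\]
Thus $\frac{9\sigma}{800}V_t(\ub)\leq\frac\sigma2\|\xb_t-\ub\|^2+1.53\rho_t$. By \eqref{eq:sc} and Lemma~\ref{lem:regret}, the regret is at most $3600\sum_{t\leq T}1/h_t\leq7200(1+\log T)/\sigma$.

For the violation, let $S=\{t_1<\dots<t_k\}$ and $P_j\defin\prod_{i\leq j}(1+v_{t_i}^2/3200)$, with $P_0=1$. The update of $A_t$ implies $A_{t_j}\geq A_{t_1}P_{j-1}$. Lemma~\ref{lem:key} gives $v_{t_j}^2\leq8/A_{t_j}$, so
\[
P_j-P_{j-1}=\frac{P_{j-1}v_{t_j}^2}{3200}\leq\frac1{400A_{t_1}}\leq\frac1{h_{t_1}}.
\]
Hence $P_k\leq1+k/h_{t_1}$. Since $v_t^2\leq8$ and $\log(1+a)\geq a/(1+a)$, we have $\log(1+v_t^2/3200)\geq v_t^2/3600$. Taking logarithms proves \eqref{eq:set}. The choice $S=\{t\}$ gives \eqref{eq:point}.
\end{proof}

\subsection{Towards Smaller Violations}

The algorithm does better, without any change, when $g$ grows away from $\Xcal$. We measure this growth by
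\[
\omega(\delta)\defin\delta+\max_{\xb\in\Bcal}\Big\{\dist(\xb,\Xcal)-\frac{[g(\xb)]_+^2}{\delta}\Big\}\qquad(\delta>0).
\]

\begin{theorem}\label{thm:adapt}
There is an absolute constant $C$ such that $[g(\xb_t)]_+^2\leq C^2\,\omega(1/h_t)/h_t$ for every sequence of losses and all $t\geq1$. In particular, if $\dist(\xb,\Xcal)\leq\kappa[g(\xb)]_+^{1/p}$ on $\Bcal$ for some $\kappa>0$ and $p\geq1$, then
\[
g(\xb_t)\leq C\Big(\frac1{h_t}+\Big(\frac\kappa{h_t}\Big)^{p/(2p-1)}\Big).
\]
\end{theorem}

\begin{proof}
The function $\omega$ is non-decreasing and $\omega(\delta)\geq\delta$. It also satisfies
\begin{equation}\label{eq:scale}
\omega(K\delta)\leq K\omega(\delta)\qquad(K\geq1).
\end{equation}
To see this, move $\xb$ towards $\Pi_\Xcal(\xb)$ until its distance to $\Xcal$ is divided by $K$. By convexity, $[g]_+$ is then divided by at least $K$.

Let $\omega_t=\omega(\delta_t)$, $\ub_t=\Pi_\Xcal(\yb_t)$ and $W_t=V_t(\ub_t)=\min_{\ub\in\Xcal}V_t(\ub)$. As $\dist(\cdot,\Xcal)$ and $\Pi_\Xcal$ are $1$-Lipschitz, both $\|\yb_t-\ub_t\|$ and $\|\xb_{t-1}-\ub_t\|$ are at most
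\[
\dist(\xb_{t-1},\Xcal)+r_t\leq\omega_t-\delta_t+v_{t-1}^2/\delta_t+r_t\leq\omega_t-\delta_t+\sqrt2\,\rho_t.
\]
By convexity, so is $\|\xb_t-\ub_t\|$. The definition of $W_t$, and \eqref{eq:key} with $\ub=\ub_t$, then give
\begin{equation}\label{eq:W}
\sqrt{W_t}\leq\sqrt{17}\,\rho_t+\sqrt8\,\omega_t,\qquad W_{t+1}\leq W_t+\delta_t\big(\omega_t-\rho_t/12\big).
\end{equation}

Fix $t$ and let $s\leq t$ be the last round with $\rho_s\leq24\omega_s$. It exists because $\rho_1\leq\sqrt2$ and $\omega_1\geq1$. For $s<j\leq t$, \eqref{eq:W} yields $\sqrt{W_j}\leq5\rho_j$ and $W_{j+1}\leq W_j-\delta_j\rho_j/24$. Therefore $\sqrt{W_{j+1}}\leq\sqrt{W_j}-\delta_j/240$. Since $\sqrt{W_{s+1}}\leq8$, we obtain $\sum_{s<j\leq t}\delta_j\leq1920$. Lemma~\ref{lem:key} now gives $A_t/A_s\leq e^{1921/200}\leq e^{10}$, so $\omega_s\leq e^{10}\omega_t$ by \eqref{eq:scale}. Using \eqref{eq:W} in round $s$,
\[
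W_{t+1}\leq W_{s+1}\leq\big((24\sqrt{17}+\sqrt8)^2+1\big)\omega_s^2\leq(102\,\omega_s)^2.
\]
Thus $v_t^2/\delta_t\leq\rho_{t+1}\leq\sqrt{W_{t+1}}\leq102e^{10}\omega_t$. The first claim follows from $\delta_t\leq400/h_t$ and \eqref{eq:scale}.

For the second claim, $\kappa v^{1/p}-v^2/\delta$ is positive only if $v<(\kappa\delta)^{p/(2p-1)}$. Hence $\delta\,\omega(\delta)\leq\delta^2+(\kappa\delta)^{2p/(2p-1)}$.
\end{proof}

The case $p=1$ covers constraints with a strictly feasible point. By Hoffman's bound \cite{Hoffman}, it also covers every polytope in $\Bcal$ given by linear inequalities, such as the doubly stochastic matrices considered in \cite{Jenatton}. The per-round violation is then $\Ocal(t^{-\beta})$ for convex losses; for $\beta=1/2$, this is the rate proved in \cite{Hutchinson} under strict feasibility. For strongly convex losses it is $\Ocal(1/t)$, so the regret and the total violation are both logarithmic.

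Even without an error bound, compactness of $\Bcal$ gives $\omega(\delta)\to0$ as $\delta\to0$. For each fixed constraint, the violation is therefore $o(h_t^{-1/2})$, uniformly over the losses. This is consistent with Theorem~\ref{thm:lower}, whose constraint depends on $T$.

\section{Lower Bounds}\label{sec:lower}

We hide random signs in the constraint, in such a way that a query reveals only a few of them. Hard functions of this kind go back to \cite{Nemirovski}, and the sign-by-sign argument below follows the idea of Braun, Guzm\'an and Pokutta \cite{Braun}. The losses then force the learner to enter regions whose signs it does not know.

All constraints in this section are non-negative. Replacing $g$ by $\max\{g,\|\cdot\|-1\}$ therefore changes nothing on $\Bcal$, and ensures the inclusion $\{g\leq0\}\subseteq\Bcal$ assumed in \cite{Jenatton}.

\subsection{Convex Losses}

\begin{lemma}[Exposure of signs]\label{lem:expose}
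Let $g=\max_q\varphi_q$ be a finite maximum of functions $\varphi_q=|a_q-\xi_qc_q|$, where $a_q$ and $c_q$ are fixed affine functions. Let the $\xi_q$ be independent uniform signs, independent of the losses and of the learner's random seed. There are a choice of subgradients and a rule that exposes signs at each query such that:
\begin{itemize}
\item[(i)] each answer is determined by the query point and the signs exposed so far;
\item[(ii)] each query exposes at most two new signs in expectation;
\item[(iii)] given the losses, the seed and the exposures before round $t$, the conditional expectation of $g(\xb_t)$ is at least $|a_q(\xb_t)|$ for every unexposed $q$.
\end{itemize}
\end{lemma}

\begin{proof}
At a query point $\xb$, sort the indices by decreasing $H_q\defin|a_q(\xb)|+|c_q(\xb)|$, breaking ties in a fixed order. The oracle returns $g(\xb)$ and the gradient of the first $\varphi_q$ that attains the maximum, or the zero vector if $g(\xb)=0$. We have $\varphi_q(\xb)\leq H_q$, with equality for at least one of the two values of $\xi_q$.

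Expose the unexposed signs one at a time in this order. Stop at the first newly exposed $q^*$ with $\varphi_{q^*}(\xb)=H_{q^*}$, or when no sign is left. An index $q$ that is still unexposed comes after $q^*$ and has $\varphi_q(\xb)\leq H_q\leq\varphi_{q^*}(\xb)$. It is thus not the first maximizer, which proves (i).

By (i), the next index to be exposed is always determined by the losses, the seed and the earlier exposures. Conditionally on these, the unexposed signs remain independent and uniform. Each exposure therefore ends the scan with probability at least $1/2$, which gives (ii). The point $\xb_t$ is determined by the data in (iii), and (iii) follows from $\frac12(|a-c|+|a+c|)\geq|a|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Let $\gamma=k/\Lambda$. We choose positive integers $J$ and $L$ with
\begin{equation}\label{eq:JL}
k\leq JL\leq T/2,\qquad 8^J\Lambda\leq L\leq\frac{18k}{\log(1+\gamma)}.
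\end{equation}
If $\gamma<64$, take $J=1$ and $L=\max\{k,8\Lambda\}$, and use $\log(1+\gamma)\leq\min\{\gamma,5\}$. Otherwise take $J=\lfloor\log_{64}\gamma\rfloor$ and $L=\lceil k/J\rceil$. Then $J\leq8^J\leq\sqrt\gamma\leq k$, so $8^J\Lambda\leq k/\sqrt\gamma\leq L\leq2k/J$. Also $\log(1+\gamma)\leq\log(1+64^{J+1})\leq9J$. Hence \eqref{eq:JL} holds in both cases.

\emph{The random instance.} Let $n=64L$ and $M=\lceil T/L\rceil$. We use $M$ blocks of coordinates $(z_i,w_{i1},\dots,w_{in})$, that is, $M(n+1)\leq130T$ coordinates in all. With independent uniform signs $\xi_{il}$, set
\[
g(\xb)=\frac1{\sqrt2}\max_{i\leq M,\ l\leq n}\Big|\frac{z_i}{\sqrt n}-\xi_{il}w_{il}\Big|,
\]
with the subgradients of Lemma~\ref{lem:expose}. This function is $1$-Lipschitz and vanishes at $\zerob$. It also vanishes at the unit vector $\ub_i$ whose only nonzero coordinates are $z_i=1/\sqrt2$ and $w_{il}=\xi_{il}/\sqrt{2n}$ for $l\leq n$.

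Split the last $JL$ rounds into $J$ phases of length $L$. Draw $i_1,\dots,i_J$ uniformly from $\{1,\dots,M\}$, independently of each other and of the signs. The losses are zero before the first phase, and $f_t(\xb)=1-8^{j-J}z_{i_j}$ in phase $j$.

\emph{Small regret forces the learner into block $i_j$.} Let $Z_j$ be the expected sum of the coordinate $z_{i_j}(\xb_t)$ over phase $j$. Consider the instance in which all losses after phase $j$ are replaced by zero. This does not affect the play up to the end of that phase. We compare the learner with $\ub_{i_j}$. Each round of a phase $j'<j$ contributes at least $-8^{j'-J}$ to the regret, because all $z$-coordinates of $\ub_{i_j}$ are non-negative. Thus
\[
\Lambda\geq8^{j-J}\Big(\frac L{\sqrt2}-Z_j-\frac L7\Big).
\]
Since $8^{J-j}\Lambda\leq L/8$, we obtain $Z_j\geq(\frac1{\sqrt2}-\frac17-\frac18)L\geq\frac7{16}L$.

\emph{Block $i_j$ is rarely learned in time.} The set of signs exposed before phase $j$ is independent of $i_j$. By Lemma~\ref{lem:expose}(ii), the expected number of signs of block $i_j$ exposed by the end of phase $j$ is therefore at most $2T/M+2L\leq4L$. By Markov's inequality, all $n$ of them are exposed with probability at most $1/16$. Using Lemma~\ref{lem:expose}(iii), $g\geq0$ and $z_{i_j}(\xb_t)\leq1$, we find for each round $t$ of phase $j$ that
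\[
\sqrt{2n}\;\E[g(\xb_t)]\geq\E[z_{i_j}(\xb_t)]-\tfrac1{16}.
\]
The expected violation of the phase is thus at least $\frac38L/\sqrt{128L}\geq\sqrt L/31$.

\emph{Choice of $S$.} The last $JL$ rounds can be covered by at most $2JL/k$ of their subintervals of length $k$. As $g\geq0$, one of these has expected violation at least
\[
\frac k{2JL}\cdot\frac{J\sqrt L}{31}=\frac k{62\sqrt L}\geq\frac{\sqrt{k\log(1+\gamma)}}{270},
\]
by \eqref{eq:JL}. Some realization of the signs and of $i_1,\dots,i_J$ attains at least this average.
\end{proof}

\subsection{Strongly Convex Losses and Linear Error Bounds}

For strongly convex losses, our violation rates match the classical cost of finding a nearly feasible point \cite{Nemirovski}. Take $d=4T$, $f_t(\xb)=\|\xb\|^2/2$ and $g(\xb)=\max_{l\leq d}|d^{-1/2}-\xi_lx_l|$, which vanishes at a unit vector. By Lemma~\ref{lem:expose}, some sign is unexposed after $T$ rounds with probability at least $1/2$. Every learner therefore has $\E[g(\xb_t)]\geq1/(4\sqrt T)$ for all $t\leq T$. So neither the per-round rate $t^{-1/2}$ nor the total $\sqrt T$ can be improved.

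For convex losses, the rate of Theorem~\ref{thm:adapt} at $p=1$ is optimal among deterministic learners. Let $\Lambda\geq1$ be an integer, let $T\geq6\Lambda$ be even, and let $d>T/2$. Consider the constraints $g(\xb)=[\eb^\top\xb-a]_+$ with $\|\eb\|=1$ and $a\in[0,1]$, with subgradient $\zerob$ wherever $g$ vanishes. They satisfy the error bound with $\kappa=p=1$. Suppose that on all of them a learner has regret at most $\Lambda$, and violation at most $\varepsilon$ in each round after $T/2$.

Answer all its queries with zeros, which is consistent with $a=1$. Use zero losses for $T/2$ rounds, choose $\eb$ orthogonal to the points played so far, and continue with $f_t(\xb)=1-\eb^\top\xb$. Let $m_t=\max_{s\leq t}\eb^\top\xb_s$, so that $m_{T/2}=0$. For $t>T/2$, the answers before round $t$ are also consistent with $a=m_{t-1}$, and hence $m_t\leq m_{t-1}+\varepsilon$. The regret for $a=1$ is then at least $\sum_{j=1}^{3\Lambda}[1-j\varepsilon]_+$. This exceeds $\Lambda$ if $\varepsilon\leq1/(6\Lambda)$. Regret $\Ocal(T^\beta)$ thus forces a per-round violation of order $T^{-\beta}$.

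\section{Discussion}

We close with three questions that the results leave open.

\paragraph{Are the intermediate exponents optimal?}
For convex losses, the exponent $p/(2p-1)$ in Theorem~\ref{thm:adapt} is tight at $p=1$ for deterministic learners. Its limit $1/2$ is tight when no error bound is assumed. We have no matching lower bound for $1<p<\infty$.

\paragraph{What happens in low dimension?}
Theorem~\ref{thm:lower} uses a dimension proportional to $T$, so it establishes optimality among dimension-free guarantees. It does not determine the best per-round violation when $d$ is much smaller than $T$.

\paragraph{How small can the constants be?}
The numerical constants were chosen to keep the proofs short. They are large, especially in Theorem~\ref{thm:adapt}, and our comparisons with earlier work concern rates only. A tighter analysis and an empirical study of the averaging rule remain to be done.

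\end{document}
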